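# Random Tensors with Prescribed Gram Matrices Follow the TeraLasso Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker sum model behind the tensor graphical Lasso (TeraLasso) has maximum entropy among laws with given expected mode-wise Gram matrices. This paper asks whether it describes a typical tensor that has those Gram matrices exactly. We show that it does, even for a single tensor, provided there are at least three axes of comparable length and the fitted precision matrix is well conditioned. Let $M$ be the number of entries in the smallest slice. Any $o(M)$ entries of a uniformly random tensor with prescribed Gram matrices follow the fitted model in total variation, and this range cannot be enlarged. We also determine the order of the Wasserstein distance between the two full laws, which is negligible per entry for three axes but not for two. Finally, we find the sharp spectral ratio, $K/(K-1)$ for $K$ axes, below which the Gram matrices guarantee a well conditioned fit. Consequences include a volume formula, a finite de Finetti theorem, and calibrated residual tests from one tensor.

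## 1 Introduction

Multiway data are commonly summarized one axis at a time. A recording indexed by neuron, time and condition, or a weather field indexed by latitude, longitude and day, is reduced to one Gram matrix per axis. Often only one such array is available.

These summaries are the sufficient statistics of the Gaussian model whose precision matrix is a Kronecker sum. Kalaitzis et al. (2013) introduced that model for matrices, and Greenewald, Zhou and Hero (2019) extended it to tensors as the TeraLasso. One of their reasons for choosing it is that it maximizes entropy when the expected Gram matrices are fixed.

The classical justification of maximum entropy is a conditional limit theorem. If many replicates are drawn uniformly subject to a few empirical constraints, each replicate approximately follows the maximum entropy law. This argument does not reach the setting for which TeraLasso was designed, where there may be one replicate and the number of constraints grows with the dimension. We therefore ask:

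*Does a typical tensor with given Gram matrices look like a sample from the TeraLasso model fitted to them?*

For a single matrix the answer can be no. Suppose $XX^T=X^TX=D$, where $D$ is diagonal with distinct positive entries. Then $X$ commutes with $D$, so it is diagonal, however close $D$ is to a multiple of the identity. We show that a third axis changes the answer.

### 1.1 The uniform model with prescribed Gram matrices

Stack $n$ tensors of size $d_1\times\dots\times d_K$ into a vector $x\in\mathbb R^N$, where $p=\prod_k d_k$ and $N=np$. Put
$$M_k=N/d_k,\qquad d=\max_k d_k,\qquad M=\min_k M_k=N/d .$$
Thus $M$ is the effective sample size $n\min_k m_k$ of Greenewald et al. The mode-$k$ Gram matrix is $S_k(x)=X_{(k)}X_{(k)}^T/M_k$, where $X_{(k)}$ is the $d_k\times M_k$ unfolding of $x$. Given $S=(S_1,\dots,S_K)$, let
$$\mathcal F_S=\{x:\ S_k(x)=S_k \text{ for all } k\}.$$
We compare the uniform law $\mu_S$ on $\mathcal F_S$ with the Gaussian law $\gamma_S$ that the unpenalized TeraLasso fits to $S$. Both are defined in Section 3.

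Our main results assume that the fit is well conditioned and that $np\gtrsim d^3$, which allows one $d\times d\times d$ tensor. They make no sparsity assumption.

- All marginals of dimension $b$ of the two laws agree asymptotically if and only if $b=o(M)$ (Theorem 1).
- The covariances agree to relative error $O(d/M)$, and the fit gives the logarithmic volume of $\mathcal F_S$ to within $O(d^3/M)$ (Theorem 2).
- The squared Wasserstein distance per entry has exact order $d^2/N$ (Theorem 3).

Theorem 4 gives a sharp condition on $S$ for the fit to be well conditioned.

### 1.2 Relevant prior work

The statistical theory of the Kronecker sum model concerns estimation when the model is assumed (Greenewald et al., 2019; Zhou and Greenewald, 2024). Classical conditional limit theorems (Csiszár, 1984; Diaconis and Freedman, 1988) fix the constraints and let the number of replicates grow.

The closest sharp results have one constrained axis. With $K=1$ and $S_1=I$, the law $\mu_S$ is that of $d$ rescaled rows of a Haar orthogonal matrix. Following Diaconis and Freedman (1987) and Jiang (2006), Jiang and Ma (2019) and Stewart (2020) showed that a block with $o(n)$ entries of an $n\times n$ Haar matrix is asymptotically Gaussian. Jiang and Ma also showed that this order is sharp. These proofs use an explicit density, which is not available when several axes are constrained at once. For complex tensors, Christandl et al. (2014) give an exact algorithm for the joint law of the Gram spectra.

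For linear constraints, such as the margins of a table, the comparison between uniform and maximum entropy laws is well developed (Barvinok, 2010; Dittmer et al., 2020; Lyu and Mukherjee, 2024). From Barvinok and Hartigan (2010) we take the strategy of tilting to the maximum entropy law and then inverting a Fourier transform.

Barvinok and Rudelson (2022) analyzed the Fourier integral that we use, in order to prove that a system of $q$ quadratic equations has a solution. Their hypothesis forces $N\gtrsim q^2$. Here $q\asymp d^2$, so for one cubic tensor their hypothesis requires $K\ge5$. We work down to $N\asymp q^{3/2}$ and determine the distribution of a random solution.

The obstacle in this range is an oscillating cubic term, the same one that separates Wishart from Gaussian matrices (Bubeck et al., 2016). We remove it by deforming the contour, an idea from the method of steepest descent that is also used in physics (Alexandru et al., 2022). The technical contribution is an explicit deformation with error bounds that hold as the dimension grows.

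### 1.3 Rationale for conditioning on the Gram matrices

Under any density that depends on the data only through their Gram matrices, $\mu_S$ is the conditional law given $S$. It is therefore the exact null distribution for asking whether a data set has structure beyond its axis-wise covariances.

Elsayed and Cunningham (2017) proposed two kinds of surrogate data for that question in neuroscience. One kind is adjusted to match the observed covariances. The other is drawn from the maximum entropy Gaussian and matches them only on average. Our results say when these Gaussian surrogates reproduce the exact conditional law.

**Outline.** Section 2 fixes notation and Section 3 defines the two models. Section 4 states the equivalence theorems, Section 5 treats the conditioning of the fit, and Section 6 gives consequences for inference. Section 7 concludes. The proofs are in the appendices.

## 2 Notation and Preliminaries

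We write $\|\cdot\|$ for the operator norm of a matrix or the Euclidean norm of a vector. The Frobenius norm is $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$.

For a symmetric $d_k\times d_k$ matrix $H_k$, let $\bar H_k$ be the $N\times N$ matrix that acts as $H_k$ on axis $k$ and as the identity on the other axes and on the replicates. The space of Kronecker sums is
$$\mathcal K=\{\bar H_1+\dots+\bar H_K\},\qquad q=\dim\mathcal K,\qquad d^2/2\le q\le Kd^2 .$$
The mode-$k$ average $B^{(k)}$ of a symmetric $N\times N$ matrix $B$ is defined by $\langle B,\bar H_k\rangle=M_k\langle B^{(k)},H_k\rangle$ for all $H_k$. It is an average of principal submatrices, so $\|B^{(k)}\|\le\|B\|$. Note that $S_k(x)=(xx^T)^{(k)}$.

**Balanced factors.** Every $H\in\mathcal K$ has unique factors for which $\operatorname{tr}(H_k)/d_k$ does not depend on $k$. They are linear in $H$, and the orthogonal decomposition in the supplement of Greenewald et al. (2019) gives
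$$\sum_k M_k\|H_k\|_F^2\le\|H\|_F^2 .\tag{1}$$

## 3 Models and Methods

Throughout, the $S_k$ are positive definite and have a common value $\bar s=\operatorname{tr}(S_k)/d_k$.

**The Gaussian model.** The positive definite matrix $S^\otimes=\bar s^{\,1-K}I_n\otimes S_1\otimes\dots\otimes S_K$ has mode averages $S_k$. The TeraLasso objective with zero penalty is therefore $-\log\det\Omega+\langle S^\otimes,\Omega\rangle$, up to a factor $n$. It has a unique minimizer $\Omega\succ0$ in $\mathcal K$, characterized by
$$\Sigma^{(k)}=S_k\quad\text{for all }k,\qquad\text{where }\Sigma=\Omega^{-1}.\tag{2}$$
We call $\Omega$ the fit and set $\gamma_S=\mathcal N(0,\Sigma)$.

**The uniform model.** We define $\mu_S$ as the weak limit, as $\delta\downarrow0$, of the uniform laws on the shells
$$\{x:\ \max_k\|S_k(x)-S_k\|_F\le\delta\}.$$
The existence of this limit is part of Theorem 1. The volume $\operatorname{Vol}(S)$ is the density at $0$ of the image of Lebesgue measure under $x\mapsto\operatorname{Proj}_{\mathcal K}(xx^T-\Sigma)$.

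**Fourier representation.** Let $L=\Sigma^{1/2}\mathcal K\Sigma^{1/2}$, and let $P$ be the orthogonal projection onto $L$. In the coordinates $z=\Omega^{1/2}x$, the law $\gamma_S$ is standard Gaussian and $\mathcal F_S$ is the zero set of
$$\Phi(z)=\tfrac12P(zz^T-I).$$
The characteristic function of $\Phi$ is
$$\varphi(T)=e^{-i\operatorname{tr}(T)/2}\det(I-iT)^{-1/2},\qquad T\in L.\tag{3}$$
Expectations under $\mu_S$ are ratios of integrals of $\varphi$. We move these integrals to a complex contour on which the integrand is strongly log-concave in modulus and nearly constant in phase.

## 4 High Dimensional Equivalence of the Two Models

Fix $K$, $\kappa$ and $\beta$. Constants $c,C,c_0,M_0,\dots$ are positive and depend only on these three numbers. We make two assumptions.

**(A1)** The fit $\Omega$ has condition number at most $\kappa$.

**(A2)** $d^3\le\beta np$, equivalently $d^2\le\beta M$, and $M\ge M_0$ for a sufficiently large constant $M_0$.

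Assumption (A1) is the bounded spectrum condition of Greenewald et al., imposed on the fit, so it can be checked from $S$. The constant $\beta$ may be arbitrarily large. Hence (A2) holds with $n=1$ for every large tensor with $K\ge3$ axes of comparable length.

### 4.1 Total variation and second moments

For a linear map $\Lambda$, write $\Lambda\mu$ for the image of a law $\mu$.

**Theorem 1 (Total variation bound).** *Suppose (A1) and (A2) hold. Then $\mu_S$ exists, and every linear map $\Lambda:\mathbb R^N\to\mathbb R^b$ satisfies*
$$d_{\rm TV}(\Lambda\mu_S,\Lambda\gamma_S)\le C\,\frac{b+d\sqrt b}{M}.$$
*Conversely, for every $2\le b\le M$ there is a map $\Lambda$ that selects at most $b$ entries and satisfies*
$$d_{\rm TV}(\Lambda\mu_S,\Lambda\gamma_S)\ge c\,\frac bM\cdot\frac{b}{b+d^2}.$$

Since $d^2\le\beta M$, the worst case distance lies between $c(b/M)^2$ and $C\sqrt{b/M}$. It tends to zero if and only if $b=o(M)$. For $d^2\le b\le M$ it has exact order $b/M$. In one $d\times d\times d$ tensor, any $o(d^2)$ entries follow the fitted model, for example an $r\times r\times r$ corner with $r=o(d^{2/3})$.

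**Comparison to Haar matrices.** Consider a block with $o(n)$ entries of an $n\times n$ Haar matrix. After transposing if necessary, it has $d=o(\sqrt n)$ rows. Theorem 1 with $K=1$ then recovers the Gaussian approximation of Jiang and Ma (2019) and Stewart (2020). The general theorem allows simultaneous constraints on all axes, anisotropic Gram matrices, and arbitrary linear measurements.

**Theorem 2 (Covariance and volume).** *Suppose (A1) and (A2) hold. Define $\Gamma:\mathcal K\to\mathcal K$ by $\Gamma H=\operatorname{Proj}_{\mathcal K}(\Sigma H\Sigma)$. Then*
$$\big\|\Omega^{1/2}\,\mathbb E_{\mu_S}[xx^T]\,\Omega^{1/2}-I\big\|\le C\,\frac dM$$
*and*
$$\Big|\log\operatorname{Vol}(S)-\tfrac12\log\det(2\pi e\Sigma)+\tfrac12\log\det(4\pi\Gamma)\Big|\le C\,\frac{d^3}{M}.$$

In the Kronecker sum model, $\mathbb E[xx^T\mid S]$ is the minimum variance unbiased estimator of the covariance. The first bound says that the TeraLasso fit computes this estimator to relative accuracy $O(d/M)$.

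### 4.2 Wasserstein distance and the single sample regime

The full laws are mutually singular, so we compare them in the quadratic Wasserstein distance $W_2$.

**Theorem 3 (Wasserstein bound).** *Scale $S$ so that $\|\Sigma\|=1$. Under (A1) and (A2),*
$$c\,\frac{d^2}{N}\le\frac1N\,W_2^2(\mu_S,\gamma_S)\le C\,\frac{d^2}{N}.$$
*The lower bound needs only (A1), and it holds for every law supported on $\mathcal F_S$.*

**Two axes versus three.** For one cubic tensor with $K\ge3$, the two models can be coupled with mean squared error of order $d^{2-K}$ per entry, and no better. For $K=2$ the error per entry is at least $c/n$, whatever the dimensions.

## 5 Conditioning of the Fit

Well conditioned Gram matrices do not by themselves imply (A1). The next result gives the sharp ratio.

**Theorem 4 (Sharp spectral window).** *Let $K\ge2$.*

*(a) If all eigenvalues of all the $S_k$ lie in $[s_-,s_+]$, then*
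$$\Big(\frac K{s_+}-\frac{K-1}{s_-}\Big)I\preceq\Omega\preceq\frac K{s_-}I .$$
*In particular, (A1) holds with $\kappa$ independent of the dimensions whenever $s_+/s_-<K/(K-1)$.*

*(b) Fix $t>K/(K-1)$. Let $n=1$, $d_k=d$ and $S_k=\operatorname{diag}(t,1,\dots,1)$. Then $\mathcal F_S$ is nonempty, and there is $c_t=c(K,t)>0$ such that the following holds for large $d$. The entry $x_{1\cdots1}$ has variance at least $c_td^{K-1}$ under $\gamma_S$. Its law under any distribution on $\mathcal F_S$ is at total variation distance at least $c_t$ from its law under $\gamma_S$.*

Beyond the window, then, equivalence can fail for a single entry. For $K=2$ the equations (2) reduce to those of Barvinok's typical table, and the transition is the one studied by Barvinok (2010), Dittmer et al. (2020) and Lyu and Mukherjee (2024). We claim no novelty in that case.

The convergence analysis in the arXiv supplement of Greenewald et al. would give $\Omega\succeq(\sum_k\|S_k\|)^{-1}I$ at zero penalty. Part (b) shows that this bound does not hold in general, so it cannot be used to verify (A1).

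## 6 Inference from a Single Tensor

**Corollary 1 (Finite de Finetti theorem).** *Assume (A2). Let $x$ have any density that depends only on $S=S(x)$. Given $S$, draw $\tilde x\sim\gamma_S$, and let $\Lambda_S:\mathbb R^N\to\mathbb R^b$ be a linear map depending measurably on $S$. The laws of $(S,\Lambda_Sx)$ and $(S,\Lambda_S\tilde x)$ are within total variation distance*
$$C\,\frac{b+d\sqrt b}{M}+\mathbb P\{\text{(A1) fails}\}.$$

Every such model with a well conditioned fit is therefore locally a mixture of TeraLasso models. Gaussian surrogates calibrate any test based on $S$ and $o(M)$ linear measurements.

**Corollary 2 (Residuals).** *Assume (A2). Let $x\sim\mathcal N(0,\Omega_0^{-1})$, where $\Omega_0\in\mathcal K$ has condition number at most $\kappa/2$, and let $\Omega$ be the fit to $S=S(x)$. Let $U_S$ be an $N\times b$ matrix with orthonormal columns, depending measurably on $S$. Then $U_S^T\Omega^{1/2}x$ is within total variation distance $C(b+d\sqrt b)/M$ of $\mathcal N(0,I_b)$.*

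For example, fit all $q\asymp d^2$ parameters to one $d\times d\times d$ tensor and whiten that same tensor by the fit. Any $o(d^2)$ residuals may then be treated as independent standard normals. This remains true in the estimated eigenbases, with no eigengap condition.

## 7 Conclusion

With three or more axes of comparable length and a well conditioned fit, the Kronecker sum model describes a typical tensor with given Gram matrices. The effective sample size $M$ that governs TeraLasso estimation is also the exact threshold for the number of entries on which this description is accurate.

Two questions are not settled here. We give no upper bounds in the range $d^2\ll np\ll d^3$, and we do not show that the term $d\sqrt b/M$ in Theorem 1 is necessary.

## A Appendix outline

Appendix B collects properties of the subspace $L$, and Appendix C evaluates the Fourier integral. Appendices D–G prove the theorems and corollaries.

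In Appendices B–E we rescale so that $I\preceq\Omega\preceq\kappa I$. Put $\varepsilon=\sqrt{d/M}$. By (A2),
$$\varepsilon^2\le\sqrt{\beta/M},\qquad q\le KN\varepsilon^2\le K\beta M,\qquad N\varepsilon^4=d^3/M\le C\sqrt M,\qquad N\varepsilon^6\le\beta^2 .\tag{4}$$
Also $N\le CM^{3/2}$. We choose a small constant $\tau$ first, then a small $c_0$, and finally a large $M_0$. Factors $e^{C\sqrt M\log M}$ can thus be absorbed into $e^{-cM}$.

## B Properties of the Kronecker Sum Subspace

Write each $T\in L$ as $\Sigma^{1/2}H\Sigma^{1/2}$ with $H\in\mathcal K$. Then $s_j(H)/\kappa\le s_j(T)\le s_j(H)$.

**Lemma 5 (Operator norm).**

*(a) There is a set $\mathcal V\subset L$ of at most $e^{Cd}$ matrices, each with $\|V\|_F\le CM^{-1/2}$, such that $\|T\|\le\max_{V\in\mathcal V}|\langle V,T\rangle|$ for all $T\in L$. In particular, $\|T\|\le CM^{-1/2}\|T\|_F$.*

*(b) $\|PB\|\le C\|B\|$ for every real or complex symmetric $B$.*

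*Proof.* (a) With balanced factors, $\|T\|\le K\max_k\|H_k\|\le2K\max_{k,v}|v^TH_kv|$, where $v$ ranges over a $1/4$-net of the unit sphere of $\mathbb R^{d_k}$. By (1), each functional $T\mapsto v^TH_kv$ has norm at most $CM^{-1/2}$.

(b) It suffices to treat real $B$ with $\|B\|\le1$. Write $PB=\Sigma^{1/2}H\Sigma^{1/2}$ with balanced factors. Since $\|PB\|_F\le\sqrt N$, (1) gives $\|H_l\|_F\le C\sqrt{d_l}$. The normal equations are
$$\sum_l(\Sigma\bar H_l\Sigma)^{(k)}=(\Sigma^{1/2}B\Sigma^{1/2})^{(k)},$$
and the right side has norm at most 1.

Work in the product eigenbasis of $\Omega$, where $\Sigma$ is diagonal. For $l\ne k$, the matrix $(\Sigma\bar H_l\Sigma)^{(k)}$ is diagonal, with entries bounded by $d_l^{-1}\sum_i|(H_l)_{ii}|\le C$. Hence $\|(\Sigma\bar H_k\Sigma)^{(k)}\|\le C$.

Write the eigenvalues of $\Omega$ as $a_i+\omega$, where $a_i\in[0,\kappa]$ comes from axis $k$ and $\omega\in[1,\kappa]$ from the other axes. Then
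$$(\Sigma\bar H_k\Sigma)^{(k)}_{ij}=(H_k)_{ij}\,G(a_i,a_j),\qquad G(a,a')=\operatorname{avg}_\omega\frac1{(a+\omega)(a'+\omega)} .$$
On $[-1/2,\kappa+1]^2$, the derivatives of $1/G$ up to order four are bounded in terms of $\kappa$. After multiplication by a smooth cutoff, $1/G$ is thus represented on $[0,\kappa]^2$ by a Fourier series whose coefficients have absolute sum at most $C$. Entrywise multiplication by $e^{i(\theta a_i+\theta'a_j)}$ preserves the operator norm. Therefore $\|H_k\|\le C$ for every $k$. ∎

Call a law on $L$ *regular* if it is even and has density $e^{-v}$ on a convex set, with $\nabla^2v\succeq I/4$. Such a law satisfies the Poincaré and subgaussian inequalities (see Bobkov and Ledoux, 2000)
$$\operatorname{Var}G\le4\,\mathbb E\|\nabla G\|_F^2,\qquad\mathbb E\,e^{\langle A,T\rangle}\le e^{2\|A\|_F^2}.\tag{5}$$
Put $\zeta=\|T\|+\varepsilon$. By Lemma 5(a) and a union bound, every regular law satisfies
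$$\mathbb P(\|T\|>t)\le e^{Cd-cMt^2},\qquad\mathbb E\,\zeta^j\le C\varepsilon^j\quad(1\le j\le8).\tag{6}$$

Let $\ell(t)=\log(1+t^2)$ and $f(T)=\frac14\operatorname{tr}\ell(T)$, so that $|\varphi|=e^{-f}$ on $L$.

**Lemma 6 (Large eigenvalues).** *Let $T\in L$.*

*(a) At least $M/(K+1)$ singular values of $T$ are at least $c\|T\|$.*

*(b) $H$ has factors, not necessarily balanced, with $\sum_kM_k\operatorname{tr}\ell(H_k)\le Cf(T)$.*

*Proof.* Diagonalize the factors of $H$. Its eigenvalues $\lambda(j)$ are indexed by $j\in\prod_k[d_k]$, and each is repeated $n$ times. Let $j[k,i]$ denote $j$ with its $k$th coordinate replaced by $i$. Additivity gives, for all $j$ and $j'$,
$$\lambda(j')=\sum_k\lambda(j[k,j'_k])-(K-1)\lambda(j).$$

(a) Choose $j'$ with $|\lambda(j')|=\|H\|$. For each $j$, one of the $K+1$ eigenvalues on the right has modulus at least $\|H\|/(2K-1)$. The same choice works for at least $p/(K+1)$ indices $j$. The map $j\mapsto j[k,j'_k]$ is at most $d$-to-one, which proves (a).

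(b) For any fixed $j$, we may take $H_k$ to have eigenvalues $\lambda(j[k,i])-(1-1/K)\lambda(j)$, $i\in[d_k]$. Since $\ell(a+a')\le2\ell(a)+2\ell(a')$, the average over $j$ of $\sum_kM_k\operatorname{tr}\ell(H_k)$ is at most $4K\operatorname{tr}\ell(H)$. Finally, $\ell(\kappa t)\le\kappa^2\ell(t)$. ∎

## C Evaluation of the Fourier Integral

Let $A_1,\dots,A_q$ be an orthonormal basis of $L$, and let $Q=\sum_iA_i^2$. The contour is $T+ih(T)$, where $h$ and its derivative $D_T:L\to L$ are
$$h(T)=-\tfrac13P(T^2+4Q),\qquad D_TA=-\tfrac13P(TA+AT).$$
The matrix $Q$ is the mean of $T^2$ under the standard Gaussian law on $L$, so (6) gives $\|Q\|\le C\varepsilon^2$. Together with Lemma 5(b), this yields
$$\|h(T)\|\le C\zeta^2,\qquad\|D_T\|\le\|T\|,\qquad\|D_A\|_{\rm HS}^2\le\operatorname{tr}(A^2Q)\le C\varepsilon^2\|A\|_F^2.\tag{7}$$
Norms of operators on $L$ refer to the Frobenius inner product, and HS denotes the Hilbert–Schmidt norm.

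For $s\in[0,1]$ and small $\|T\|$, define real functions $g_s$ and $\vartheta_s$ by
$$\varphi\big(T+ish(T)\big)\det(I+isD_T)=\exp\{g_s(T)+i\vartheta_s(T)\},$$
using the power series for all logarithms. Write $\vartheta=\vartheta_1$, and note that $g_0=-f$.

**Lemma 7 (Cancellation of the phase).** *For a sufficiently small constant $\tau\le1/20$, the following hold on $\mathcal B=\{T\in L:\|T\|\le2\tau\}$. The function $g_s$ is even, $\vartheta$ is odd, $\|h\|\le\tau$, and*
$$\big|g_s+\tfrac14\|T\|_F^2\big|\le CN\zeta^4,\qquad\nabla^2g_s\preceq-\tfrac14I,\qquad|\partial_sg_s|\le CN,\qquad\|\nabla\vartheta\|_F\le C\sqrt N\zeta^4 .$$

Let $Z_s=\int_{\mathcal B}e^{g_s}$, and let $\nu_s$ be the law with density $e^{g_s}/Z_s$ on $\mathcal B$. It is regular. So is the law proportional to $e^{-\|T\|_F^2/4}$ on $\mathcal B$, whose normalizing constant is $(4\pi)^{q/2}(1-O(e^{-cM}))$.

By Jensen's inequality, the logarithm of the ratio of the two normalizing constants lies between the means of $g_s+\|T\|_F^2/4$ under the two laws. Hence (6) gives
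$$Z_s=(4\pi)^{q/2}e^{O(d^3/M)}.\tag{8}$$
Since $\vartheta$ is odd, (4)–(6) also give
$$\mathbb E_{\nu_1}\vartheta^2\le CN\varepsilon^8\le C\varepsilon^2.\tag{9}$$

**Lemma 8 (Tail bound).** *If $c_0$ is small enough, then*
$$\int_{\|T\|>\tau}|\varphi(T)|\,(2+\|T\|^2)^{c_0M}\,dT\le(4\pi)^{q/2}e^{-cM}.$$

**Proposition 9 (Deformed integral).** *Let $F$ take values in a complex Banach space. Suppose it is continuous on $L$, holomorphic on $\{W\in L+iL:\|W\|<4\tau\}$, and bounded in norm by $(2+\|W\|^2)^{c_0M}$ on both sets. If $c_0$ is small enough, then*
$$\frac1{Z_1}\int_L\varphi F\,dT=\mathbb E_{\nu_1}\big[e^{i\vartheta(T)}F(T+ih(T))\big]+O(e^{-cM}).$$

Let $Z=\int_L\varphi$, which is real by symmetry. Taking $F=1$ and using (8), (9) and Lemma 8, we obtain
$$Z=Z_1(1+O(\varepsilon^2))=(4\pi)^{q/2}e^{O(d^3/M)},\qquad\int_L|\varphi|\le e^{Cq}Z.\tag{10}$$

### C.1 Proof of Lemma 7

Let
$$\psi(V)=-\tfrac12\operatorname{tr}\big(V+\log(I-V)\big)=\tfrac14\operatorname{tr}V^2+\tfrac16\operatorname{tr}V^3+\cdots,$$
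so that $\varphi(W)=e^{\psi(iW)}$. For complex $\sigma$, define
$$a(\sigma,T)=-\sigma^{-2}\psi(V)+\log\det(I+s\sigma D_T),\qquad V=\sigma T+s\sigma^2h(T).$$
Then $g_s+i\vartheta_s=a(i,T)$. Expand $a=\sum_{j\ge0}a_j(T)\sigma^j$. For real $s$ the coefficients are real. They satisfy $a_j(-T)=(-1)^ja_j(T)$, because $a(-\sigma,-T)=a(\sigma,T)$. The first two are
$$a_0=-\tfrac14\|T\|_F^2,\qquad a_1=-\tfrac s2\langle T,h\rangle-\tfrac16\operatorname{tr}T^3+s\operatorname{tr}D_T .$$
Now
$$\langle T,h\rangle=-\tfrac13\operatorname{tr}T^3-\tfrac43\operatorname{tr}(TQ),\qquad\operatorname{tr}D_T=-\tfrac23\operatorname{tr}(TQ).$$
Therefore $a_1=0$ when $s=1$. This is the reason for the choice of $h$.

We bound the remaining coefficients by Cauchy's estimate. Fix $T$ and allow complex $s$ with $|s|\le2$. By (7), there is $c_1>0$ such that $\|V\|\le1/2$ and $\|s\sigma D_T\|\le1/2$ whenever $|\sigma|\le c_1/\zeta$. We claim that on the circle $|\sigma|=c_1/\zeta$, for every direction $A\in L$ with $\|A\|_F=1$,
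$$|a|\le CN\zeta^2,\qquad|\partial_Aa|\le C\sqrt N\zeta,\qquad|\partial_A^2a|\le C.\tag{11}$$

The first bound follows from $|\psi(V)|\le N$ and $q\le CN\zeta^2$.

For the second, the gradient $\psi'(V)=\frac12((I-V)^{-1}-I)$ has operator norm at most $1/2$, and $\|\partial_AV\|_F\le2|\sigma|$. So the first term of $a$ contributes at most $\sqrt N/|\sigma|$. The determinant contributes at most $C|\sigma|\sqrt q\,\|D_A\|_{\rm HS}\le C\sqrt N\varepsilon^2/\zeta$.

For the third, the determinant contributes at most $C|\sigma|^2\|D_A\|_{\rm HS}^2\le C$. The first term contributes at most
$$C|\sigma|^{-2}\|\partial_AV\|_F^2+C\,|\langle\psi'(V),P(A^2)\rangle|.$$
The last inner product equals $\langle P\psi'(V),A^2\rangle$, which is bounded by Lemma 5(b). This proves (11).

It follows that $a_j$, $\partial_Aa_j$ and $\partial_A^2a_j$ satisfy the bounds (11) multiplied by $(\zeta/c_1)^j$. On $\mathcal B$ we have $\zeta\le3\tau$, and we take $\tau$ much smaller than $c_1$.

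The function $g_s-a_0$ collects the terms with even $j\ge2$. It is therefore $O(N\zeta^4)$, with Hessian of norm $O(\zeta^2)$, while $\nabla^2a_0=-I/2$. The function $\vartheta$ collects the terms with odd $j\ge3$, so its gradient is $O(\sqrt N\zeta^4)$. Cauchy's estimate in $s$ gives $|\partial_sg_s|\le CN$. Finally, $\|h\|\le C\zeta^2\le\tau$. ∎

### C.2 Proof of Lemma 8

Use the factors of Lemma 6(b). For $t\in(0,1]$, split $T=T^\sharp+T^\flat$, where $T^\sharp$ retains those eigenvalues of the factors $H_k$ that exceed $t$ in modulus. Let $r(t)$ count the retained eigenvalues, with weight $M_k$ for those of $H_k$. Since $\min(y^2,1)\le2\ell(y)$,
$$\|T^\flat\|\le Kt,\qquad\|T^\flat\|_F^2\le Cf(T),\qquad\operatorname{rank}T^\sharp\le r(t),\qquad\int_0^1r(t)\,t\,dt\le Cf(T).\tag{12}$$

**Part I: A net for the large eigenvalues.** Fix $t_*>0$ and $u\ge M$. Consider all $T^\sharp$ arising from $f(T)\le u$ and $t\ge t_*$. Assign to each retained eigenpair $(y,v)$ the level $\lceil\ell(y)\rceil$. By Lemma 6(b), the levels sum to at most $J=C(t_*)u/M$. There are at most $2^J$ possible sequences of levels.

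At level $j$ we have $|y|\le e^{j/2}$. So the axis can be specified, and $yvv^T$ approximated within $N^{-3}$ in Frobenius norm, with at most $N^{Cdj}$ choices. At most $Kd$ eigenpairs are retained. Hence these matrices $T^\sharp$ have a $1/N$-net $\mathcal T\subset L$ in Frobenius norm with
$$\log|\mathcal T|\le C(t_*)\,u\,\frac{d\log N}{M}\le C(t_*)\,u\,\frac{\log M}{\sqrt M}.\tag{13}$$

**Part II: Large values of $f$.** Take $t=1$. By (12) and (13), the set $\{f\le u\}$ is covered by $e^{u/8}$ balls of radius $C\sqrt u$. Its volume is thus at most $e^{u/8}(Cu/q)^{q/2}$. Since $q\le K\beta M$, this is at most $e^{u/4}$ for all $u\ge C_1M$, where $C_1$ is a large constant.

For $\|T\|>\tau$, Lemma 6(a) gives $f(T)\ge c_2M\log(2+\|T\|^2)$. The weight in the lemma is then at most $e^{(c_0/c_2)f(T)}$. If $c_0\le c_2/2$, the region $f>C_1M$ contributes at most
$$\int_{C_1M}^\infty\tfrac12e^{-u/2}e^{u/4}\,du=2e^{-C_1M/4}.$$

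**Part III: Moderate values of $f$.** Suppose $f(T)\le C_1M$ and $\|T\|>\tau$. Let $\eta\le\tau/K$ be a small constant. By the last bound in (12), there is $t\in[t_*,\eta]$ with $r(t)t^2\le\eta^2M$, where $t_*=\eta e^{-C/\eta^2}$. Split $T$ at this $t$.

Weyl's inequality gives $s_j(T)\ge s_{j+r(t)}(T^\flat)$. Apply Lemma 6(a) to the first $J_0=\lceil M/(K+1)\rceil$ singular values and Weyl's inequality to the rest:
$$4f(T)\ge J_0\,\ell(c\tau)+4f(T^\flat)-(J_0+r(t))K^2t^2 .$$
The last term is at most $2K^2\eta^2M$. For small enough $\eta$, we conclude that $f(T)\ge f(T^\flat)+c_3M$.

Let $\mathcal T$ be the net of Part I with $u=C_1M$, and choose $T_0\in\mathcal T$ within $1/N$ of $T^\sharp$. Then $T-T_0\in\mathcal B$. Since $f$ is $\sqrt N$-Lipschitz, $f(T-T_0)\le f(T^\flat)+1$. Therefore
$$e^{-f(T)}\le e^{1-c_3M}\sum_{T_0\in\mathcal T}e^{-f(T-T_0)}\,\mathbf 1\{T-T_0\in\mathcal B\}.$$
By translation invariance, this region contributes at most $e^{(c_0/c_2)C_1M}\,|\mathcal T|\,e^{1-c_3M}Z_0$. None of $c_2$, $c_3$ and $C_1$ depends on $c_0$. Choose $c_0$ small and apply (8) and (13). ∎

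### C.3 Proof of Proposition 9

Let $s(T)=\min\{1,(2-\|T\|/\tau)_+\}$ and $\tilde h(T)=s(T)h(T)$. For small real $w$, the map $T\mapsto T+w\tilde h(T)$ is a bi-Lipschitz bijection of $\mathcal B$ with positive Jacobian. Hence
$$\int_{\mathcal B}\varphi F\,dT=\int_{\mathcal B}(\varphi F)(T+w\tilde h)\,\det(I+wD\tilde h)\,dT .$$
The right side is holomorphic for $|w|<2$, so the identity holds at $w=i$.

Where $\|T\|<\tau$, the new integrand is $e^{g_1+i\vartheta}F(T+ih)$.

On the rest of $\mathcal B$, the derivative $D\tilde h$ differs from $s(T)D_T$ by the rank one operator $h\otimes\nabla s$. This multiplies the determinant by a factor of modulus at most $C\sqrt N$. Since $|\partial_sg_s|\le CN$, the integrand has norm at most
$$C\sqrt N\,3^{c_0M}e^{g_{s(T)}(T)}\le C\sqrt N\,3^{c_0M}\sum_{j=0}^Ne^{g_{j/N}(T)} .$$
By (6), each $\nu_s$ gives this region probability at most $e^{Cd-cM\tau^2}$. By (8), the region contributes $Z_1O(e^{-cM})$ once $c_0$ is small. The same bound applies to the integral of $e^{g_1+i\vartheta}F(T+ih)$ over this region. Lemma 8 and (8) handle the complement of $\mathcal B$. ∎

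## D Proof of Theorems 1 and 2

We use the Gaussian integral formula
$$\mathbb E\,e^{i(z^TAz/2+\theta^Tz)}=\det(I-iA)^{-1/2}\exp\{-\tfrac12\theta^T(I-iA)^{-1}\theta\}.\tag{14}$$
For real symmetric $A$ and real $\theta$, its modulus is at most $e^{-f(A)}$.

### D.1 Existence, volume and covariance

In the coordinates $z$, the shells have the form $\{\Phi\in\delta\mathcal U\}$ for a fixed bounded neighborhood $\mathcal U$ of $0$ in $L$. Since $I\in L$, we have $\|z\|^2=N+2\langle I,\Phi\rangle$. The Gaussian density is therefore constant on the shell up to a factor $1+o(1)$ as $\delta\downarrow0$. So we may replace the uniform law by the Gaussian law conditioned on the shell.

By Fourier inversion and (10), $\Phi$ has a continuous density whose value at $0$ is $(2\pi)^{-q}Z>0$. Apply inversion also to the complex measure $\mathbb E[e^{i\theta^Tz};\Phi\in\cdot\,]$, whose transform is integrable by (14). The conditional characteristic functions of $z$ then converge to
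$$\frac1Z\int_L\varphi(T)\exp\{-\tfrac12\theta^T(I-iT)^{-1}\theta\}\,dT .\tag{15}$$
The shells are bounded, so $\mu_S$ exists and is supported on $\mathcal F_S$.

The covariance of $\Phi$ is $I/2$. Its density at $0$ thus differs from that of the matching Gaussian by the factor $Z/(4\pi)^{q/2}=e^{O(d^3/M)}$. This factor is unchanged by invertible linear maps, so it also applies to $\operatorname{Proj}_{\mathcal K}(xx^T-\Sigma)$, whose covariance is $2\Gamma$. On $\mathcal F_S$ the density of $\gamma_S$ equals $\det(2\pi e\Sigma)^{-1/2}$. Dividing by it gives the volume formula.

Let $R(W)=(I-iW)^{-1}-I$. Differentiating (15) twice gives
$$\mathbb E_{\mu_S}[zz^T]-I=Z^{-1}\int_L\varphi R\,dT.$$
On the contour, $R(T+ih)=iT+O(\zeta^2)$ in operator norm. Since $\mathbb E_{\nu_1}T=0$, the bounds (6) and (9) give
$$\big\|\mathbb E_{\nu_1}e^{i\vartheta}R(T+ih)\big\|\le\mathbb E_{\nu_1}\big[|\vartheta|\,\|T\|\big]+C\varepsilon^2\le C\varepsilon^2 .\tag{16}$$
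Proposition 9 now gives the covariance bound, which completes the proof of Theorem 2. ∎

### D.2 Upper bound in Theorem 1

We may assume $b\le c_0M$, since otherwise the bound is trivial. The vector $\Lambda x$ is a function of $u=U^Tz$ for some $N\times b$ matrix $U$ with orthonormal columns. Let $\Pi=UU^T$. We show that the law of $u$ under $\mu_S$ has a density $\rho$ with respect to $\mathcal N(0,I_b)$, and that
$$\|\rho-1\|_{L^2}^2\le C\,\frac{b^2+bd^2}{M^2}.\tag{17}$$
This implies the upper bound.

**Part I: Representation of the density.** Let $\varphi_u$ be the characteristic function of $\Phi$ given $u$. The matrices $T$ and $(I-\Pi)T(I-\Pi)$ differ by rank at most $2b$. By (14) and Weyl's inequality,
$$|\varphi_u(T)|\le|\varphi(T)|\,(1+\|T\|^2)^{b/2}.$$
This bound is integrable by Lemma 8 and does not depend on $u$. Bayes' formula and dominated convergence give $\rho(u)=Z^{-1}\int\varphi_u$. Thus $\rho-1=Z^{-1}\int\varphi F$, where $F(W)\in L^2$ is the function $u\mapsto\varphi_u(W)/\varphi(W)-1$.

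For $\|W\|<4\tau$, let $\Delta=U^TR(W)U$, so that $\|\Delta\|\le1/4$. Then
$$\frac{\varphi_u(W)}{\varphi(W)}=\det(I+\Delta)^{-1/2}\exp\big\{\tfrac12u^T\big(I-(I+\Delta)^{-1}\big)u\big\}.$$
When $iW$ is real, this is the formula for the marginal of an exponentially tilted Gaussian. It extends to complex $W$ by analyticity. A Gaussian integration now gives
$$\langle F(W),F(W')\rangle_{L^2}=e^Y-1,\qquad Y=-\tfrac12\log\det(I-\Delta\Delta'^*).$$
In particular $\|F(W)\|_{L^2}\le2^b$ on the complex ball, and Proposition 9 applies.

Let $T,T'$ be independent with law $\nu_1$, and put $W=T+ih(T)$ and $W'=T'+ih(T')$. Primes mark quantities computed from $T'$. Then
$$\|\rho-1\|_{L^2}^2\le C\,\big|\mathbb E\,e^{i(\vartheta-\vartheta')}(e^Y-1)\big|+Ce^{-cM}.\tag{18}$$

**Part II: The term linear in $Y$.** We have $Y=\frac12\operatorname{tr}(\Delta\Delta'^*)+O(b\zeta^2\zeta'^2)$. By independence, (6) and (16),
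$$\mathbb E\,e^{i(\vartheta-\vartheta')}Y=\tfrac12\|\mathbb E\,e^{i\vartheta}\Delta\|_F^2+O(b\varepsilon^4)=O(bd^2/M^2).\tag{19}$$

**Part III: Higher moments of $Y$.** Write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. We claim that
$$\|Y\|_r\le Crb/M\qquad(r\ge2).\tag{20}$$
Write $\Delta=iU^TTU+\Delta_2$ with $\|\Delta_2\|\le C\zeta^2$. Then
$$2Y=\operatorname{tr}(\Pi T\Pi T')+i\operatorname{tr}(U^TTU\Delta_2'^*)-i\operatorname{tr}(\Delta_2U^TT'U)+O(b\zeta^2\zeta'^2).$$

By (6), $\xi=(\|T\|-C\varepsilon)_+$ satisfies $\mathbb P(\xi>t)\le e^{-cMt^2}$. Also $\xi\le1$, so $\zeta^2\le C\varepsilon^2+2\xi$. With (4), this gives $\|\zeta^2\|_r\le C\sqrt{r/M}$. By independence, the remainder term satisfies (20).

Given $T'$, the second term is linear in $T$. By Lemma 5(a), its norm as a functional is at most $Cb\zeta'^2/\sqrt M$. By (5), its $L^r$ norm is at most $C\sqrt r\,bM^{-1/2}\|\zeta'^2\|_r\le Crb/M$. The third term is symmetric.

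The first term is $\langle T,\mathcal RT'\rangle$ for a positive semidefinite operator $\mathcal R$ on $L$. Applying (5) twice, with Minkowski's inequality,
$$\|\langle T,\mathcal RT'\rangle\|_r\le C\sqrt r\,\Big(\sum_i\|\langle\mathcal RA_i,T'\rangle\|_r^2\Big)^{1/2}\le Cr\|\mathcal R\|_{\rm HS}.$$
It remains to show that $\|\mathcal R\|_{\rm HS}\le Cb/M$. Let $B=\Sigma^{1/2}\Pi\Sigma^{1/2}$, so that $\|B\|_F^2\le b$. With balanced factors,
$$\langle T,\mathcal RT\rangle=\|\Pi T\Pi\|_F^2\le K\sum_k\operatorname{tr}(B\bar H_kB\bar H_k).$$
Divide $B$ into blocks $B_{ij}$ indexed by axis $k$. The $k$th summand is a quadratic form in $H_k$ with coefficients $\operatorname{tr}(B_{ij}B_{j'i'})$. By Cauchy–Schwarz, its Hilbert–Schmidt norm is at most $\sum_{ij}\|B_{ij}\|_F^2\le b$. By (1), the map $T\mapsto H_k$ has squared norm at most $C/M$. The Hilbert–Schmidt norm is monotone on positive semidefinite forms, so $\|\mathcal R\|_{\rm HS}\le Cb/M$. This proves (20).

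Decreasing $c_0$ if necessary, we obtain
$$\mathbb E|e^Y-1-Y|\le\sum_{r\ge2}\frac{(Crb/M)^r}{r!}\le C\frac{b^2}{M^2}.$$
Together with (18) and (19), this proves (17). ∎

### D.3 Lower bound in Theorem 1

It suffices to treat $2\le b\le c_0M$, since for larger $b$ we may use $\lfloor c_0M\rfloor$ entries. Take one slice along a longest axis. It has $M$ entries, and on $\mathcal F_S$ their sum of squares equals its mean under $\gamma_S$.

Divide the slice into at most $4M/b$ groups of at most $b/2$ entries. Let $\xi_j$ be the sum of squares in group $j$, minus its mean under $\gamma_S$. Then $\sum_j\xi_j=0$ under $\mu_S$, whereas $\mathbb E_{\gamma_S}(\sum_j\xi_j)^2\ge2M/\kappa^2$. So for some $i,j$, possibly equal,
$$|\mathbb E_{\mu_S}\xi_i\xi_j-\mathbb E_{\gamma_S}\xi_i\xi_j|\ge cb^2/M .$$

Let $\Lambda$ select these two groups, and let $\rho=d(\Lambda\mu_S)/d(\Lambda\gamma_S)$. Gaussian moment bounds give $\|\xi_i\xi_j\|_3\le Cb$ under $\gamma_S$. Two applications of Hölder's inequality yield
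$$cb/M\le\|\rho-1\|_{3/2}\le\|\rho-1\|_1^{1/3}\,\|\rho-1\|_2^{2/3}.$$
By (17), $\|\rho-1\|_1\ge c\,b^2/\{M(b+d^2)\}$. ∎

## E Proof of Theorem 3

**Part I: Upper bound.** Since $\|\Sigma\|=1$, it suffices to work in the coordinates $z$. Let $\gamma$ be the standard Gaussian law and $v=1-e^{-2t}$. Let $\mu_t$ be the law of $e^{-t}w+\sqrt v\,z'$, where $w\sim\mu_S$ and $z'\sim\gamma$ are independent. This is the Ornstein–Uhlenbeck flow started at $\mu_S$.

Start the flow instead from $\gamma$ conditioned on a shell. By reversibility, its density with respect to $\gamma$ at the point $z$ is
$$\frac{\mathbb P\{\Phi(e^{-t}z+\sqrt v\,z')\in\delta\mathcal U\}}{\gamma\{\Phi\in\delta\mathcal U\}} .$$
By (14), the characteristic function of $\Phi(e^{-t}z+\sqrt v\,z')$ has modulus at most $|\varphi(vT)|$. Its density is therefore at most $(2\pi v)^{-q}\int|\varphi|$, uniformly in $z$. Letting $\delta\downarrow0$ and using (10), we get $\mu_t\le(C/v)^q\gamma$. Hence
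$$\mathrm{KL}(\mu_t\|\gamma)\le q\log(C/t)\qquad(0<t\le1).$$

We use two standard inequalities:

- $W_2^2(\mu_s,\mu_t)\le(t-s)\{\mathrm{KL}(\mu_s\|\gamma)-\mathrm{KL}(\mu_t\|\gamma)\}$ for $0<s<t$. This holds because the squared speed of the flow is at most its rate of entropy dissipation (Otto and Villani, 2000).
- $W_2^2(\mu_1,\gamma)\le2\,\mathrm{KL}(\mu_1\|\gamma)$ (Talagrand, 1996).

Summing over the times $2^{-j}$ gives
$$W_2(\mu_S,\gamma)\le C\sqrt q\sum_{j\ge0}\sqrt{(j+1)2^{-j}}\le Cd .$$

**Part II: Lower bound.** Couple a random $x\in\mathcal F_S$ with $y\sim\gamma_S$ in any way. Let $X,Y$ be their $d\times M$ unfoldings along a longest axis $k$. Since $XX^T=MS_k$ and $0\prec S_k\preceq I$, we have $d\le M$ and $\|X\|\le\sqrt M$. Since $\Sigma\preceq I$, comparison with a standard Gaussian matrix gives $\mathbb E\|Y\|^2\le CM$.

Each entry of $YY^T-MS_k$ is a centered Gaussian quadratic form with variance at least $M/\kappa^2$. By the equivalence of moments for such forms, its mean absolute value is at least $c\sqrt M$. Therefore
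$$cd\sqrt M\le\mathbb E\|YY^T-XX^T\|_F\le\mathbb E\big[\|x-y\|(\|X\|+\|Y\|)\big]\le C\sqrt M\,\big(\mathbb E\|x-y\|^2\big)^{1/2}.$$
This proves the lower bound. ∎

## F Proof of Theorem 4

**Part (a).** Shift the factors of $\Omega=\sum_k\bar\Psi_k$ so that each $\Psi_k\succeq0$. Let $a_k$ be a uniformly chosen eigenvalue of $\Psi_k$, independently over $k$. By (2), the eigenvalues of $S_k$ are the numbers $\mathbb E(a+\sum_{l\ne k}a_l)^{-1}$, as $a$ ranges over the eigenvalues of $\Psi_k$. So every such $a$ is at most $1/s_-$, which gives the upper bound.

Jensen's inequality gives $1/s_+\le\lambda_{\min}(\Psi_k)+\sum_{l\ne k}\mathbb Ea_l$. Summing over $k$,
$$K/s_+\le\lambda_{\min}(\Omega)+(K-1)\sum_k\mathbb Ea_k .$$
Finally, $N=\langle\Omega,\Sigma\rangle=\sum_kM_k\langle\Psi_k,S_k\rangle\ge Ns_-\sum_k\mathbb Ea_k$. Hence $\sum_k\mathbb Ea_k\le1/s_-$, and the lower bound follows.

**Part (b).** Put the value $\sqrt d$ at every index with $\sum_k(i_k-1)\equiv0\pmod d$, and zero elsewhere. No two such indices differ in exactly one coordinate, so all Gram matrices are diagonal. Each slice has sum of squares $M=d^{K-1}$. Increasing $x_{1\cdots1}^2$ by $(t-1)M$ gives a point of $\mathcal F_S$.

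By uniqueness, the fit is invariant under permutations of the axes and under orthogonal maps on each axis that fix the first basis vector. It is therefore diagonal, with entry $\alpha+\delta j$ at any index having $j$ coordinates different from 1, where $\alpha>0$. With $J\sim\operatorname{Bin}(K-1,1-1/d)$, the equations (2) read
$$t=\mathbb E(\alpha+\delta J)^{-1},\qquad1=\mathbb E(\alpha+\delta+\delta J)^{-1}.$$
Since $t>1$, we have $\delta>0$. The second equation then gives $\alpha+K\delta\ge1$, so $\alpha+\delta j\ge j/K$. Substituting into the first,
$$t\le\frac1{\alpha M}+\frac K{K-1}+\frac{K^2}d .$$
For large $d$, the variance $1/\alpha$ of $x_{1\cdots1}$ is thus at least $c_tM$. Under $\gamma_S$, the event $x_{1\cdots1}^2>tM$ has probability bounded below. On $\mathcal F_S$ it is impossible. ∎

## G Proofs of Corollaries 1 and 2

*Corollary 1.* Disintegrate Lebesgue measure along the proper map $x\mapsto S(x)$. By the differentiation theorem for Radon measures, the conditional law is the limit of the uniform laws on shells for almost every $S$. A density that is a function of $S(x)$ does not change these conditional laws. Since $M\ge d$, the $S_k(x)$ are almost surely positive definite. Apply Theorem 1 conditionally on $S$, on the event that (A1) holds. ∎

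*Corollary 2.* Take $\Lambda_S=U_S^T\Omega^{1/2}$ in Corollary 1, so that $\Lambda_S\tilde x\sim\mathcal N(0,I_b)$. It remains to show that (A1) fails with probability at most $e^{-cM}$.

Construct $L$, $P$ and $z$ from $\Omega_0$, and let $Y=P(zz^T-I)$. By Lemma 5(a), each $V\in\mathcal V$ has $\|V\|_F\le CM^{-1/2}$ and $\|V\|\le C/M$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P\{|z^TVz-\operatorname{tr}V|>t\}\le2\exp\{-c\min(t^2/\|V\|_F^2,\ t/\|V\|)\}.$$
A union bound gives $\|Y\|\le t$ with probability at least $1-e^{-cM}$, for any fixed small $t$.

By Lemma 5(b), we can choose $t\le1/6$ so that, on this event, the map $A\mapsto Y-P(A^2(I-A)^{-1})$ sends $\{A\in L:\|A\|\le2t\}$ into itself. Brouwer's theorem provides a fixed point $A$, which satisfies $P((I-A)^{-1})=P(zz^T)$. Thus $\Omega_0^{1/2}(I-A)\Omega_0^{1/2}\in\mathcal K$ solves (2), so it is the fit. Its condition number is at most $\frac\kappa2\cdot\frac{1+2t}{1-2t}\le\kappa$. ∎
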